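# The Limits of Efficient Betting: Uncomputable Full Insurance with Three Rank-Dependent Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an exchange economy with common beliefs and no aggregate uncertainty, Beißner, Boonen, and Ghossoub (2026) obtain in closed form the efficient bets between one Rank-Dependent Utility (RDU) agent and any number of Expected-Utility (EU) agents, together with the probability of full insurance. We show how far such a characterization can be extended. Utilities are identical and exponential. Weighting functions are defined by arithmetic and exponentiation, have bounded slopes, and may have finitely many kinks. With two RDU agents, efficient payoff distributions are unique up to side payments and can be computed to any accuracy. With three, no algorithm can compute them, and Pareto optimality of a given allocation is undecidable. Moreover, no algorithm estimates the probability of full insurance of even one Pareto optimum with a guaranteed error below $1/2$, so the constant guess $1/2$ is best possible. These lower bounds hold for any fixed number of EU agents and for weighting functions with slopes arbitrarily close to one. They therefore survive any linear nudge that stops short of expected utility.

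*Key Words and Phrases:* Risk Sharing, Betting, Pareto Optimality, Rank-Dependent Utility, Full Insurance, Undecidability.

## 1. Introduction

Risk-averse EU agents who share a belief and face no aggregate uncertainty gain nothing from betting. Related no-betting theorems hold under ambiguity aversion (Billot et al., 2000; Rigotti et al., 2008). Probability weighting overturns this conclusion, and it raises the question of which bets are efficient.

Beißner, Boonen, and Ghossoub (2024) answer this question for two RDU agents. Beißner, Boonen, and Ghossoub (2026), henceforth BBG, answer it for one RDU agent among any number of EU agents. In their solution, all payoffs are functions of one uniform random variable, and their shape is governed by the convex envelope of the conjugate weighting function. The affine part of that envelope gives the probability $\mathbb{FI}$ of the full-insurance event. BBG also study a planner who moves the weighting function toward linearity.

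In this paper, we ask how many RDU agents such a theory can accommodate. We use identical exponential utilities, and weighting functions given by explicit formulas with finitely many kinks. A second RDU agent causes no difficulty: the efficient payoff distributions solve a strongly convex program. A third makes the problem algorithmically unsolvable. From two Diophantine equations, we construct an economy with the following property. If only the first equation is solvable, every Pareto optimum has $\mathbb{FI}\ge1-\varepsilon$. If only the second is solvable, every Pareto optimum has $\mathbb{FI}\le\varepsilon$. It follows that no algorithm improves on guessing $\mathbb{FI}=1/2$ in the worst case. It also follows that no algorithm recognizes Pareto optima or approximates their payoff distributions.

The obstruction does not require large distortions. Two of our three weighting functions are concave, and all three have slopes within $\varepsilon$ of one. It also has a geometric counterpart. In one of our economies, a jump in an efficient payoff takes exactly the values $0,b,b/2,b/3,\dots$ across Pareto optima. This rules out a description of the Pareto set by formulas of the kind that BBG obtain.

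Earlier results with several non-risk-averse agents impose further structure, such as comonotone allocations (Jin et al., 2019), homogeneous agents and small stakes (Lauzier et al., 2026), or linear utility and convex distortions (Ghossoub et al., 2026a). Ghossoub et al. (2026b) show that constrained Pareto frontiers can be nonconvex. The closest lower bounds that we know of are NP-hardness results for discrete joint mixability (Haus, 2015) and multi-marginal transport (Altschuler and Boix-Adserà, 2021), where the problems are finite and hence decidable. Richter and Wong (1999) obtain noncomputable competitive equilibria from general computable preferences. Our primitives have only finitely many concave and convex pieces.

The construction borrows several ideas. Mao et al. (2019) show that two uniform random variables can have a two-point sum only under an integrality condition, and we prove a quantitative version of the symmetric case. Hatami and Norine (2011) encode Hilbert's tenth problem through a discrete sequence of extremal configurations. De Loera and Onn (2006) realize linear constraints in three-way transportation tables. Gerolin et al. (2019) separate supports to force the pattern of a coupling, and our exact penalty uses an error bound in the manner of Hoffman (1952).

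Our lower bounds have two limitations. The weighting functions have kinks, whereas BBG assume twice differentiability. They are also not inverse S-shaped. We make no claim for either of those subclasses.

Section 2 describes the economy. Section 3 treats two RDU agents, and Section 4 treats three. Section 5 considers nudging, and Section 6 concludes. The proofs are in the Appendix.

## 2. The Economy

### 2.1. Preferences

Let $(\Omega,\mathcal F,\mathbb P)$ be nonatomic, and let payoffs belong to $L^\infty$. There are $n\ge3$ agents, each with utility $u(x)=-e^{-x}$. Agent $i$ has a weighting function $T_i$, with conjugate $\tilde T_i(t)=1-T_i(1-t)$ and decision weights $w_i=\tilde T_i'$. Her preferences are represented by

$$U_i(X)=\int u(X)\,d\,T_i\circ\mathbb P=-c_i(X),\qquad c_i(X):=\int_0^1 w_i(t)\,e^{-F_X^{-1}(t)}\,dt .$$

She is an EU agent if $T_i$ is the identity.

**Assumption 2.1.** Each $T_i$ is continuous and piecewise continuously differentiable, with $T_i(0)=0$, $T_i(1)=1$, and $1/2\le T_i'\le2$.

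**Definition 2.2.** A function with finitely many continuous pieces is *explicit* if it is presented by a first-order formula in $(\mathbb R,+,\cdot,<,\exp)$ that defines its graph, together with programs that compute its breakpoints and pieces to any precision. An economy is explicit if its weighting functions are. An allocation is explicit if its payoffs are explicit functions of one uniform random variable.

This language expresses the Prelec and Tversky–Kahneman functions with rational parameters. It cannot express an infinitely oscillating function such as the sine (Wilkie, 1996), on which the undecidability theorem of Richardson (1968) relies. In the setting of BBG, the number $\mathbb{FI}$ is definable in this language whenever the weighting function is. It is then computable from the formula if Schanuel's conjecture holds (Macintyre and Wilkie, 1996). None of our results uses that conjecture.

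### 2.2. Allocations

The aggregate endowment is zero, so an allocation is a vector $\mathbf X=(X_1,\dots,X_n)$ with $\sum_iX_i=0$. It is *Pareto optimal* (PO) if no allocation makes every agent weakly better off and some agent strictly better off. *Side payments* are constants that sum to zero. The probability of full insurance is

$$\mathbb{FI}(\mathbf X):=\max_{x\in\mathbb R^n}\mathbb P(\mathbf X=x).$$

For the S-shaped and inverse S-shaped functions of BBG, this is their quantity.

**Lemma 2.3.** *An allocation is PO if and only if it minimizes $\prod_ic_i(X_i)$. Equivalently, after side payments it minimizes*

$$J(\mathbf X):=\frac1n\sum_{i=1}^nc_i(X_i).$$

*Both statements remain true if each $c_i$ is multiplied by a positive constant.*

## 3. Betting and Efficiency with Two RDU Agents

For bounded nondecreasing functions $f,g$ on $(0,1)$, let

$$\Psi(f,g):=\int_0^1\Big[w_1(t)e^{-f(t)}+w_2(1-t)e^{g(t)}+(n-2)e^{(f(t)-g(t))/(n-2)}\Big]dt .$$

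**Proposition 3.1.** *Suppose that Assumption 2.1 holds and that agents $3,\dots,n$ are EU agents. Then $\Psi$ has an a.e. unique minimizer $(f^*,g^*)$. An allocation is PO if and only if, up to side payments and for some uniform $\mathtt U$,*

$$X_1=f^*(\mathtt U),\qquad X_2=-g^*(\mathtt U),\qquad X_j=\frac{g^*(\mathtt U)-f^*(\mathtt U)}{n-2}\quad(j\ge3).$$

*Given an explicit economy of this kind, an algorithm computes the quantile functions of these payoffs to any prescribed accuracy in $L^2$.*

The EU agents want the two RDU payoffs to offset each other as far as possible. Countermonotonicity achieves this whatever the two distributions are. With three RDU agents, no single dependence structure plays that role.

## 4. Endogenous Uncertainty with Three RDU Agents

### 4.1. The Main Result

For $n\ge3$ and rational $\varepsilon\in(0,1/2)$, let $\mathcal E_{n,\varepsilon}$ be the class of explicit economies satisfying Assumption 2.1 in which:

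- agents $4,\dots,n$ are EU agents;
- $T_1$ and $T_2$ are concave;
- $|T_i'-1|\le\varepsilon$ for $i=1,2,3$;
- a PO allocation exists.

Call an integer polynomial *solvable* if it has a zero in positive integers.

**Theorem 4.1.** *There is an algorithm that, given $n$, $\varepsilon$, and $P_0,P_1\in\mathbb Z[k_1,\dots,k_d]$, constructs an economy in $\mathcal E_{n,\varepsilon}$ and an explicit allocation $\mathbf X^0$ with the following properties.*

1. *$\mathbf X^0$ is PO if and only if neither polynomial is solvable.*
2. *If only $P_0$ is solvable, then every PO allocation has $\mathbb{FI}\ge1-\varepsilon$.*
3. *If only $P_1$ is solvable, then in every PO allocation the atoms of $X_3$ have total probability at most $\varepsilon$. In particular, $\mathbb{FI}\le\varepsilon$.*

**Corollary 4.2.** *Fix $n$, $\varepsilon$, and $r<1/2$. None of the following tasks can be performed by an algorithm on all of $\mathcal E_{n,\varepsilon}$.*

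1. *Decide whether a given explicit allocation is PO.*
2. *Output a number within $r$ of $\mathbb{FI}(\mathbf X)$ for some PO allocation $\mathbf X$.*
3. *Given an accuracy, output a step function within that $L^2$ distance of $F_{X_3}^{-1}$ for some PO allocation $\mathbf X$.*

The bound in part 2 is sharp, since the output $1/2$ always has error at most $1/2$. Part 3 and Proposition 3.1 place the boundary for computing efficient distributions exactly between two and three RDU agents.

**Corollary 4.3.** *Each $\mathcal E_{n,\varepsilon}$ contains an economy for which there are $t_0\in(0,1)$ and $b>0$ such that*

$$\big\{F_{X_3}^{-1}(t_0+)-F_{X_3}^{-1}(t_0-):\ \mathbf X\text{ is PO}\big\}=\{0\}\cup\{b/k:\ k=1,2,\dots\}.$$

This set is not a finite union of points and intervals. Hence the efficient quantile functions do not form a definable family in any o-minimal structure. Such structures are closed under the operations in the formula of BBG, namely composition, inversion, differentiation, and convex envelopes.

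### 4.2. Quantile Formulation of Welfare

We rescale ranks to an interval $[0,\ell]$. A *block structure* partitions $[0,\ell]$, for each $i=1,2,3$, into intervals of integer length, called blocks. The blocks carry integer labels that increase strictly from left to right. Let $N_i(t)$ be the label at rank $t$.

A *coupling* is a measure $\mu$ on $[0,\ell]^3$ with Lebesgue marginals. It is *admissible* if

$$N:=N_1(t_1)+N_2(t_2)+N_3(t_3)=0\qquad\mu\text{-a.e.}$$

*Base weights* are positive piecewise continuous functions $\omega_1,\omega_2,\omega_3$ on $[0,\ell]$, with $\omega_1$ and $\omega_2$ nondecreasing on each block. Given $h>0$, they define an economy in which $w_i(t/\ell)$ is proportional to

$$\hat w_i(t):=e^{nhN_i(t)}\omega_i(t),\qquad i=1,2,3,$$

and the remaining agents are EU agents. Put

$$\gamma:=\frac{n-1}n,\qquad p:=\big(\omega_1(t_1)\omega_2(t_2)\big)^{1/(n-1)},\qquad L(\omega,p,z):=\frac{\omega z}n+\gamma\,p\,z^{-1/(n-1)}.$$

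We call $p$ the *price*. For a block $S$ of agent 3, let $p_S$ be the nonincreasing rearrangement, on $S$, of the price on $\{t_3\in S\}$. Define

$$\Phi_S:=\min_{z>0\text{ nonincreasing}}\int_SL(\omega_3,p_S,z)\,dt,\qquad V(\mu):=\sum_S\Phi_S .$$

Ranks $(t_1,t_2,t_3)$ with law $\mu/\ell$ and a function $z$ determine an allocation through

$$X_3=nhN_3(t_3)-\ln z(t_3),\qquad \hat w_1(t_1)e^{-X_1}=\hat w_2(t_2)e^{-X_2}=e^{-X_4}=\dots=e^{-X_n},\qquad\sum_iX_i=0. \tag{4.1}$$

**Proposition 4.4.** *Given $n$, a rational $h>0$, and a block structure that has an admissible coupling, one can compute $\tau\in(0,h/2]$ such that the following hold whenever $|\ln\omega_i|\le\tau$ for $i=1,2,3$.*

1. *$V$ attains its minimum over admissible couplings.*
2. *Up to side payments, every PO allocation has the form (4.1), where $\mu$ is an admissible minimizer of $V$ and $z$ is the unique minimizer in $\Phi_S$ on each block.*
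3. *Conversely, every such allocation with $p=p_S(t_3)$ on each block is PO.*

Thus the labels determine which blocks can occur together, and the base weights determine the cost of each admissible arrangement.

Appendix B combines three devices. Cycles of blocks create real variables, on which we can impose a multilinear cost. *Counters* make a variable costly unless it is zero or the reciprocal of an integer. A *switch* lets one variable decide whether agent 3's payoff is constant or atomless on a block that has almost all of the probability.

## 5. Nudging the RDU Agents

BBG model education as replacing $T$ by $(1-\varphi)T+\varphi\,\mathrm{id}$, where $\varphi\in[0,1]$ depends on the planner's effort. If every agent is nudged with $\varphi=1$, all Pareto optima have $\mathbb{FI}=1$. No smaller level makes the outcome computable.

**Corollary 5.1.** *Fix $n\ge3$ and a rational $\varphi\in[0,1)$. The conclusions of Corollary 4.2 hold for the economies that have a PO allocation and are obtained by nudging, at level $\varphi$, the three RDU agents of an explicit economy satisfying Assumption 2.1.*

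## 6. Conclusion

Under exponential utility, the quantile approach of BBG extends to a second RDU agent. For explicit weighting functions with kinks, no effective characterization extends to a third, however small the distortions are. Results for three or more RDU agents must therefore restrict the weighting functions further. We leave open whether twice differentiability is such a restriction, and whether $\mathbb{FI}$ itself is computable with two RDU agents.

## Appendix A. Proofs for Sections 2 and 3

We use three standard facts.

- On a nonatomic space, every $X$ equals $F_X^{-1}(\mathtt U)$ for some uniform $\mathtt U$ (Föllmer and Schied, 2016, Lemma A.32).
- For given marginals, the expectation of a product is smallest under the countermonotonic coupling (the Hardy–Littlewood inequality).
- For given compactly supported marginals and strictly convex $\phi$, the comonotonic coupling is the unique minimizer of $\mathbb E\,\phi(Y-Y')$ (Santambrogio, 2015, Theorem 2.9).

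**Proof of Lemma 2.3.** A Pareto improvement lowers the product. Conversely, $c_i(X+a)=e^{-a}c_i(X)$, so an allocation with a smaller product becomes a Pareto improvement after side payments. By the inequality of arithmetic and geometric means, the minimum of $J$ over side payments is $(\prod_ic_i)^{1/n}$. Positive constants do not change the minimizers of the product. ∎

**Proof of Proposition 3.1.** Given $X_1$ and $X_2$, strict convexity shows that $J$ is minimized exactly when the EU agents share $-X_1-X_2$ equally. Given the laws of $X_1$ and $-X_2$, the cost of the EU agents is then minimized exactly when these two variables are comonotonic. In that case $nJ=\Psi(f,g)$, where $f$ and $g$ are their quantile functions.

The integrand of $\Psi$ equals

$$\big[w_1(t)e^{-f}+f\big]+\big[w_2(1-t)e^{g}-g\big]+\big[(n-2)e^{(f-g)/(n-2)}-(f-g)\big].$$

The brackets are strictly convex in $f$, $g$, and $f-g$, respectively. The first two have minimizers in $[-1,1]$, and the third is minimized at $0$. Truncating both functions to $[-1,1]$ moves $f-g$ toward $0$. It therefore lowers $\Psi$, strictly unless nothing changes.

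On $[-1,1]^2$, the integrand is Lipschitz and strongly convex, with absolute constants. Helly's selection theorem gives a minimizer, and strong convexity gives uniqueness and

$$\|f-f^*\|_2^2+\|g-g^*\|_2^2\le C\big(\Psi(f,g)-\Psi(f^*,g^*)\big)$$

for an absolute constant $C$. Lemma 2.3 now gives the characterization.

Nondecreasing step functions with breakpoints and values in $k^{-1}\mathbb Z$ approximate $f^*$ and $g^*$ within $O(1/k)$ in $L^1$. There are finitely many such pairs with values in $[-1,1]$, and $\Psi$ can be evaluated on them from the values of $T_1$ and $T_2$. A finite search thus achieves $L^2$ error $O(k^{-1/2})$. Sorting the values of the resulting step functions gives the quantile functions with the same order of error. ∎

## Appendix B. Proofs for Sections 4 and 5

The function $L(\omega,p,\cdot)$ is strictly convex. It attains its minimum $\omega^{1/n}p^\gamma$ at $z=(p/\omega)^\gamma$.

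### B.1. Proof of Proposition 4.4

By Lemma 2.3, we may rescale the costs to

$$c_i(X)=\int_0^\ell\hat w_i(t)e^{-F_X^{-1}(t/\ell)}dt,\qquad\text{with }\hat w_i=1\text{ for }i\ge4 .$$

Write $\eta(\mu):=\mu(N\ne0)$.

*Step 1: Repairing a coupling.* We claim that there is a computable $H$ such that every coupling $\mu$ has an admissible coupling $\mu'$ with $\|\mu-\mu'\|\le H\eta(\mu)$ in total variation.

A *cell* is a product of three blocks, one for each agent. The arrays of cell masses $(m_{\mathcal C})$ with the correct marginals form a rational polytope, on which $\eta$ is linear and nonnegative. Let $\eta_0$ be its least positive value at a vertex. If there is none, the claim is trivial.

Write the array of $\mu$ as a convex combination of vertices. Those with $\eta>0$ have total weight at most $\eta(\mu)/\eta_0$. Replacing them by a vertex with $\eta=0$ gives an admissible array $m'$ with

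$$\sum_{\mathcal C}|m_{\mathcal C}-m'_{\mathcal C}|\le H\eta(\mu),\qquad H:=2\ell/\eta_0 .$$

On each cell, keep the fraction $\min(1,m'_{\mathcal C}/m_{\mathcal C})$ of $\mu$. The unused marginal measure on a block has mass $\sum(m'_{\mathcal C}-m_{\mathcal C})^+$, summed over the cells that use the block. On each cell, add $(m'_{\mathcal C}-m_{\mathcal C})^+$ times the product of the three normalized unused measures. The result is the required $\mu'$.

Since $e^{-h}+h>1$, we can choose $\tau\in(0,h/2]$ with

$$\vartheta:=e^{-\tau}(e^{-h}+h)-e^{3\tau}-(e^{3\tau}-1)H>0 .$$

*Step 2: The reduced problem.* Let $\mathcal Z$ be the set of functions with values in $[e^{-2\tau},e^{2\tau}]$ that are nonincreasing on each block of agent 3. Put

$$\mathcal L(\mu,z):=\int L(\omega_3(t_3),p,z(t_3))\,d\mu .$$

Since $|\ln p|\le\tau$, the pointwise minimizer lies in $[e^{-2\tau},e^{2\tau}]$. Truncation to this interval therefore does not increase $L$. For $z\in\mathcal Z$, we have $e^{-3\tau}\le L\le e^{3\tau}$.

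The minimum of $\mathcal L$ over admissible $\mu$ and $z\in\mathcal Z$ is attained. Indeed, along a minimizing subsequence, $\mu$ converges weakly and, by Helly's theorem, $z$ converges in $L^1$. The limiting integrand and the indicator of $\{N\neq0\}$ are continuous outside a set that is null for every coupling. The minimum in $\Phi_S$ is attained by Helly's theorem as well, and it is unique by strict convexity.

The function $z^{-1/(n-1)}$ is nondecreasing on each block. The Hardy–Littlewood inequality thus gives $\mathcal L(\mu,z)\ge V(\mu)$. Equality is reached by redrawing $t_3$ within its block so that $p=p_S(t_3)$, and by taking the minimizing $z$. Hence $\min\mathcal L=\min V$, which proves part 1.

*Step 3: An upper bound.* Let $\mu$ be admissible, let $z\in\mathcal Z$, and define $\mathbf X$ by (4.1). Since $nh\ge6\tau$, the payoff $X_3$ is nondecreasing in $t_3$, and $\hat w_1,\hat w_2$ are nondecreasing. Therefore $c_3=\int\omega_3z$.

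The common value in (4.1) is $pz^{-1/(n-1)}$. By the Hardy–Littlewood inequality, each remaining $c_i$ is at most $\int pz^{-1/(n-1)}d\mu$. So $J(\mathbf X)\le\mathcal L(\mu,z)$.

*Step 4: A lower bound.* Let $\mathbf X$ be any allocation. Choose ranks $t_i$ with $X_i=F_{X_i}^{-1}(t_i/\ell)$, and let $\mu$ be their coupling. Define $z$ by the first equation in (4.1), and let $\hat z\in\mathcal Z$ be its truncation. The inequality of arithmetic and geometric means, applied to the $n-1$ agents other than agent 3, gives

$$J(\mathbf X)\ge\int L\big(\omega_3,e^{hN/\gamma}p,z\big)\,d\mu. \tag{B.1}$$

The integrand is at least $e^{hN}(\omega_1\omega_2\omega_3)^{1/n}\ge e^{hN-\tau}$. Also $\int N\,d\mu=0$, because this integral depends only on the marginals and an admissible coupling exists. Hence

$$\int_{N\ne0}e^{hN}d\mu=\int_{N\ne0}(e^{hN}-hN)\,d\mu\ge(e^{-h}+h)\,\eta(\mu).$$

On $\{N=0\}$, replace $z$ by $\hat z$. With $\mu'$ from Step 1, we obtain

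$$J(\mathbf X)\ge\mathcal L(\mu,\hat z)+\big[e^{-\tau}(e^{-h}+h)-e^{3\tau}\big]\eta(\mu)\ge\mathcal L(\mu',\hat z)+\vartheta\,\eta(\mu).$$

The last step uses $|L-1|\le e^{3\tau}-1$ and the equality of the total masses of $\mu$ and $\mu'$.

Together with Step 3, this shows that

$$\min J=\min V. \tag{B.2}$$

At a minimizer of $J$, we must have $\eta(\mu)=0$ and equality throughout $J\ge\mathcal L(\mu,z)\ge V(\mu)\ge\min V$. Equality in (B.1) gives (4.1), and the other equalities identify $z$ and $\mu$. Parts 2 and 3 now follow from Lemma 2.3. ∎

### B.2. Two Cost Formulas

For $A>0$ and $\rho\ge1$, the *rigid weight of total $A$* on $[0,a]$ equals $\rho A/a$ on $[0,a/(1+\rho)]$ and $A/(\rho a)$ on the rest. Its integral is $A$.

**Lemma B.1.** *Let $p$ be positive and nonincreasing on $[0,a]$. Consider the minimization of $\int L(\omega,p,z)$ over positive nonincreasing $z$.*

1. *If $\omega$ is nondecreasing, the minimum is $\int\omega^{1/n}p^\gamma$, attained at $z=(p/\omega)^\gamma$.*
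2. *If $\omega$ is rigid of total $A$ and $\sup p/\inf p\le\rho$, then replacing $z$ by the constant $\bar z=\int pz/\int p$ does not increase the cost. The minimum is $A^{1/n}(\int p)^\gamma$, attained at $z=(\int p/A)^\gamma$.*

**Proof.** In part 1, the pointwise minimizer is nonincreasing. In part 2, the function $\omega-Ap/\int p$ is first nonnegative, then nonpositive, and has integral zero. Hence $\int\omega z\ge A\bar z$. Jensen's inequality gives $\int pz^{-1/(n-1)}\ge\bar z^{-1/(n-1)}\int p$. It remains to minimize $L(A,\int p,\bar z)$ over $\bar z$. ∎

### B.3. Proof of Theorem 4.1

The block structure will not depend on a small rational parameter $\alpha>0$, which we choose last. All constants in $O(\cdot)$ are independent of $\alpha$ and of the coupling. They are computable from the input, since they come from Taylor's formula for explicit functions on compact intervals.

**Step 1: Variables and polynomials.** Let $D\ge1$ be an integer exceeding the degrees of $P_0$ and $P_1$. We use $M:=1+d+2dD$ variables $v_1,\dots,v_M\in[0,1]$, named

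$$\theta,\qquad s_j\ \ (j\le d),\qquad y_{jl}\ \ (j\le d,\ l\le2D).$$

Let $K:=\{0\}\cup\{1/k:k\ge1\}$. For $a=0,1$, define the polynomials

$$\Pi(x):=(x_1\cdots x_d)^D,\qquad Q_a(x):=\Pi(x)P_a(1/x_1,\dots,1/x_d).$$

They vanish whenever some $x_j=0$. Replacing each power $x_j^r$ by $y_{j1}\cdots y_{jr}$ gives multilinear polynomials $\Pi^{(1)},Q_a^{(1)}$. Using $y_{j,D+1}\cdots y_{j,D+r}$ instead gives $\Pi^{(2)},Q_a^{(2)}$. Let $\Lambda\ge1$ be a common Lipschitz constant for these on the unit cube, in the maximum norm. The polynomial

$$R_a(y):=2Q_a^{(1)}Q_a^{(2)}-\Pi^{(1)}\Pi^{(2)}$$

is multilinear. If $P_a(k)=0$ and $y_{jl}=1/k_j$ for all $j,l$, then $R_a(y)<0$.

Suppose instead that $P_a$ is not solvable. Let $\xi\in K^d$ and $\Delta:=\max_{j,l}|y_{jl}-\xi_j|$. Then $\bar Q:=|Q_a(\xi)|\ge\Pi(\xi)$, and so

$$R_a(y)\ge2(\bar Q^2-2\bar Q\Lambda\Delta-\Lambda^2\Delta^2)-(\bar Q+\Lambda\Delta)^2\ge-12\Lambda^2\Delta^2. \tag{B.3}$$

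**Step 2: The target cost.** Put $\nu:=e^{-2\alpha}$. Define $\delta$ and $\sigma$ by

$$\delta\,\sigma(x)=(M+\nu)e^{(2n-1)\alpha x}-\nu e^{\alpha x}-M,\qquad\sigma(1)=1 .$$

Then $\delta=\alpha[(M+1)(2n-1)-1]+O(\alpha^2)$ and $\sigma'=1+O(\alpha)$ on $[0,1]$. For small $\alpha$, the function $\sigma$ is an increasing bijection of $[0,1]$ with $\sigma'\ge1/2$. Also put

$$\kappa:=(1+\delta)^\gamma-1=\gamma\delta(1+O(\alpha)),\qquad\rho:=(1+\delta)e^{4\alpha}.$$

All rigid weights below use this $\rho$.

Write $x_j:=\sigma^{-1}(s_j)$. The gap in Young's inequality satisfies

$$\Gamma(s_j,y):=\int_0^y\sigma+\int_0^{s_j}\sigma^{-1}-s_jy=\int_{x_j}^y\big(\sigma(t)-\sigma(x_j)\big)dt\ge\tfrac14(y-x_j)^2. \tag{B.4}$$

Our target is

$$\alpha^3\sum_{j,l}\Gamma(s_j,y_{jl})+\alpha^4\big[(1-\theta)R_0(y)+\theta R_1(y)\big]. \tag{B.5}$$

For a set $I$ of variables, let $m_I:=\sum_{i\in I}v_i$. The polarization identity

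$$v_1\cdots v_r=\frac1{r!}\sum_{\emptyset\ne I\subseteq\{1,\dots,r\}}(-1)^{r-|I|}m_I^{\,r}$$

shows that (B.5) is a sum of terms $f(m_I)$, whose sets $I$ do not depend on $\alpha$. Each term is of one of two kinds:

- a *convex term*, equal to $\alpha^3\int_0^{y_{jl}}\sigma$ or $2D\alpha^3\int_0^{s_j}\sigma^{-1}$;
- a *power term*, equal to a power of $m_I$ with a coefficient that is $O(\alpha^3)$.

**Step 3: The blocks.** Agent 3 has pairs of blocks. Each pair consists of a *main block* and a *companion*, and it is associated with a set $I$. There is:

- one pair for each term $f(m_I)$;
- one *counter* pair for each $j$, with $I=\{s_j\}$;
- one *switch* pair, with $I=\{\theta\}$.

Call these blocks $S_1,\dots,S_q$, where $q\ge4$, and give $S_r$ the label $2^r$. The main block of a counter has length $M+2$, and that of the switch has length $M+\Theta$. All other blocks have length $M$. Choose the integer $\Theta$ so that $\Theta/\ell\ge1-\varepsilon$, where $\ell:=Mq+2d+\Theta$.

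Let $Z:=2^{q+2}$, and read indices $r$ cyclically in $\{1,\dots,q\}$, including in exponents. For every variable $i$ and every $r$, agents 1 and 2 have unit blocks $A_{ir}$ and $B_{ir}$, with respective labels

$$-2^r-2^{r+1}-iZ\qquad\text{and}\qquad2^r+iZ .$$

If $S_r$ is the main block of a counter or of the switch, they also have blocks $A_r^*$ and $B_r^*$, with labels $-2^r-(M+r)Z$ and $(M+r)Z$. These have length $2$ for a counter and $\Theta$ for the switch. Each agent's blocks are arranged in order of their labels.

In a zero sum of labels, the multiples of $Z$ must cancel. By uniqueness of binary expansions, the cells with $N=0$ are exactly

$$A_{ir}\times B_{ir}\times S_{r+1},\qquad A_{ir}\times B_{i,r+1}\times S_r,\qquad A_r^*\times B_r^*\times S_r .$$

Call the first two kinds *forward* and *backward*. Each $A_{ir}$ and each $B_{ir}$ lies in one cell of each kind. Going around the cycle, all forward cells of variable $i$ must have the same mass $v_i$, and all its backward cells must have mass $1-v_i$.

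Every $v\in[0,1]^M$ is feasible. Independently of $v$, any coupling of $A_r^*$ with $B_r^*$ is feasible. Each $S_r$ meets one forward cell and one backward cell of each variable.

We now prescribe the prices $k^+_{ir}$ and $k^-_{ir}$ of these two cells. In a main block, set $(k^+,k^-)=(1+\delta,1)$ for $i\in I$ and $(1,1)$ for $i\notin I$. In its companion, interchange the values $1$ and $1+\delta$.

To realize these prices, give $A_{ir}$ and $B_{ir}$ constant base weights $\mathsf a_r^{n-1}$ and $\mathsf b_r^{n-1}$, where

$$\mathsf b_1=1,\qquad\mathsf b_{r+1}=\mathsf b_r\,k^-_{ir}/k^+_{i,r+1},\qquad\mathsf a_r=k^+_{i,r+1}/\mathsf b_r .$$

The recursion closes because $\prod_rk^+_{ir}=\prod_rk^-_{ir}=(1+\delta)^{q/2}$. These weights are $1+O(\alpha)$.

The variables thus supply mass $M$ to every $S_r$. The part with price $1+\delta$ has mass $m_I$ in a main block and $M-m_I$ in its companion. The rest has price $1$.

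**Step 4: The counters.** Fix $j$, and write $s=s_j$ and $x=x_j$. Let $Y,Y'\in[-1,1]$ be the ranks in the two starred blocks, measured from their midpoints. Give these blocks the base weights $e^{(n-1)\alpha(Y-1)}$ and $e^{(n-1)\alpha(Y'-1)}$. On their cell, the price is

$$p=\nu e^{\alpha W}\in[e^{-4\alpha},1],\qquad W:=Y+Y'.$$

The cell has mass $2$. Let $\mathbb E$ denote the average over it, so that $Y$ and $Y'$ are uniform. Split the cell into halves of mass $1$ according to the size of $W$. Let $\chi=1$ on the upper half and $\chi=-1$ on the lower half.

On the main block $S$, use the rigid weight of total $M+\nu$ on the first $M+1$ units, and the constant weight $\nu$ on the last unit. After sorting prices, the last unit contains the lower half of the cell. Dropping the monotonicity constraint between the two parts, Lemma B.1 gives

$$\Phi_S\ge(M+\nu)^{1/n}\Big(M+\delta s+\nu\int_{\chi=1}e^{\alpha W}\Big)^\gamma+\nu\int_{\chi=-1}e^{\gamma\alpha W}. \tag{B.6}$$

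Define

$$F(t,s):=(M+\nu)^{1/n}(M+\delta s+\nu e^{\alpha t})^\gamma+\nu e^{-\gamma\alpha t},\qquad G(s):=F(\sigma^{-1}(s),s).$$

The definition of $\sigma$ gives $\partial_tF(x,s)=0$. Consequently,

$$G'(s)=\gamma\delta\,e^{-(1+\gamma)\alpha x}.$$

So $G$ is concave and $G'=\kappa(1+O(\alpha))$.

We claim that, for small $\alpha$,

$$E_j:=\Phi_S-G(s)\ \ge\ \frac{\alpha^2}5\,\mathbb E(W-\chi x)^2\ \ge\ \frac{\alpha^2}{80}\operatorname{dist}(x,K)^2, \tag{B.7}$$

and that $E_j=0$ can be achieved whenever $x\in K$.

*The first inequality.* Let $\bar x\in[0,1]$ be the mean of $W$ on the upper half. Its mean on the lower half is $-\bar x$. Expand the exponentials in (B.6) to second order about these means. The two variances receive coefficients $\frac12\gamma\alpha^2(1+O(\alpha))$ and $\frac12\gamma^2\alpha^2(1+O(\alpha))$. Since $\gamma^2/2\ge2/9>1/5$, we obtain

$$\Phi_S\ge F(\bar x,s)+\frac{\alpha^2}5\int(W-\chi\bar x)^2 .$$

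The first term of $F$ is log-convex in $t$. The second has second derivative at least $2\alpha^2/5$ on $[0,1]$. Hence $F(\bar x,s)\ge G(s)+\alpha^2(\bar x-x)^2/5$. The first inequality now follows from

$$2\,\mathbb E(W-\chi x)^2=\int(W-\chi\bar x)^2+2(\bar x-x)^2 .$$

*The second inequality.* We may assume that $x>0$. Since $\cos(\pi(\chi x-Y)/x)=-\cos(\pi Y/x)$,

$$\frac{2x}\pi\Big|\sin\frac\pi x\Big|=\Big|\mathbb E\cos\frac{\pi Y'}x-\mathbb E\cos\frac{\pi(\chi x-Y)}x\Big|\le\frac\pi x\,\mathbb E|W-\chi x| .$$

Let $k\ge1$ be an integer nearest to $1/x$. Then $|\sin(\pi/x)|\ge2|1/x-k|$ and $|x-1/k|\le\frac32x^2|1/x-k|$. Therefore

$$\mathbb E|W-\chi x|\ge\frac8{3\pi^2}\Big|x-\frac1k\Big|\ge\frac14\operatorname{dist}(x,K),$$

and Jensen's inequality completes (B.7).

*Equality.* If $x=0$, take $Y'=-Y$. If $x=1/k$, divide $[-1,1]$ into $2k$ equal intervals. Obtain $Y'$ from $-Y$ by exchanging the first interval with the second, the third with the fourth, and so on. In both cases, $W=\chi x$.

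Whenever $W=\chi x$, the separate minimizers on the two parts of $S$ are the constants

$$z_+=e^{\gamma(2n-1)\alpha x}\ \ge\ z_-=e^{-\gamma\alpha x}. \tag{B.8}$$

They satisfy the constraint that we dropped, so $E_j=0$.

**Step 5: The switch.** Give its two starred blocks base weight $1$, so that their price is $1$. On its main block, use the rigid weight of total $M+\delta$ on the first $M$ units. On the remaining *tail*, use

$$\omega_3(M+t)=1+\lambda t/\Theta\quad(0\le t\le\Theta),\qquad\lambda:=\delta/(M+\Theta).$$

Write $\Phi(\theta)$ for the cost of this block. By Lemma B.1, we may take $z$ constant on the rigid part, and doing so preserves monotonicity. For each such $z$, the cost is affine in $\theta$. Hence $\Phi$ is concave, and

$$E_{\rm sw}:=\Phi(\theta)-(1-\theta)\Phi(0)-\theta\,\Phi(1)\ge0,$$

with equality at $\theta=0$ and $\theta=1$.

At $\theta=1$, the separate minimizers are $z=1$ on the rigid part and

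$$z(M+t)=(1+\lambda t/\Theta)^{-\gamma} \tag{B.9}$$

on the tail. Together they are nonincreasing, so they are optimal. Thus $z$ is *strictly decreasing on the tail*.

At $\theta=0$, the price is $1$ throughout. The average weight on the block is

$$\bar\omega=1+\frac{\delta+\lambda\Theta/2}{M+\Theta}\ge1+\lambda,$$

so the weight on the tail is at most $\bar\omega$. If $z$ is nonincreasing and constant on the rigid part, it follows that $\int\omega_3z\ge\bar\omega\int z$. The minimizer is therefore $z\equiv\bar\omega^{-\gamma}$, which is *constant on the whole block*.

Finally,

$$\Phi(1)-\Phi(0)=M+\delta+\int_0^\Theta(1+\lambda t/\Theta)^{1/n}dt-(M+\Theta)\bar\omega^{1/n}=\gamma\delta+O(\delta^2).$$

**Step 6: The remaining weights.** For a convex term, give the main block weight $1$. For a power term, give it the rigid weight of total $M$. Associate with each pair a function $C$ on $[0,|I|]$:

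| Pair | $C(m)$ | Cost of the main block |
|---|---|---|
| Convex term | $M+\kappa m$ | $C(m_I)$ |
| Power term | $M^{1/n}(M+\delta m)^\gamma$ | $C(m_I)$ |
| Counter | $G(m)$ | $C(s_j)+E_j$ |
| Switch | $(1-m)\Phi(0)+m\Phi(1)$ | $C(\theta)+E_{\rm sw}$ |

Set $f=0$ for the counters and the switch. In every case, $C'-f'=\kappa(1+O(\alpha))$, and $C-f$ is concave for small $\alpha$. For a power term, concavity holds because $-C''$ is bounded below by a positive multiple of $\alpha^2$, whereas $f''=O(\alpha^3)$.

Give the companion the base weight $\beta^n$, where

$$\beta(M-m):=\frac{C'(m)-f'(m)}\kappa\qquad(0\le m\le|I|),$$

and extend $\beta$ continuously by a constant to the rest of $[0,M]$. Then $\beta$ is nondecreasing and equals $1+O(\alpha)$. By Lemma B.1, the cost of the companion is

$$\int_0^M\beta+\kappa\int_0^{M-m_I}\beta=\text{constant}+f(m_I)-C(m_I).$$

Sum over all pairs, and put $E:=\sum_jE_j+\alpha^3\sum_{j,l}\Gamma(s_j,y_{jl})$. For a constant $V_0$, every admissible coupling satisfies

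$$V=V_0+E_{\rm sw}+(1-\theta)\big(E+\alpha^4R_0\big)+\theta\big(E+\alpha^4R_1\big). \tag{B.10}$$

**Step 7: The choice of parameters.** Choose a rational $h>0$ with $\exp(nh\max|N_i|+h/2)\le\sqrt{1+\varepsilon}$, and take $\tau$ from Proposition 4.4. All base weights are $1+O(\alpha)$. We can therefore compute a rational $\alpha\le1/(192\Lambda^2)$ for which the preceding estimates hold and $|\ln\omega_i|\le\tau$.

After normalization, $|w_i-1|\le\varepsilon$. The weights $w_1$ and $w_2$ are nondecreasing, so $T_1$ and $T_2$ are concave.

The weighting functions are explicit. Outside the companions, the weights are piecewise constant, linear, or exponential. On a companion, substitute $m=\sigma(x)$ for a counter or for a convex term in $s_j$, and $x=(1+\delta m/M)^{1/n}$ for a power term. In the other cases, take $x=m$. Then $\beta(M-m)^n\,dm$ is an exponential polynomial or a Laurent polynomial in $x$, times $dx$, and so it has an elementary primitive. All coefficients are obtained from rationals by arithmetic, $\exp$, and $\ln$. The inverse $\sigma^{-1}$ is definable, and it is computable by bisection.

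By Proposition 4.4, PO allocations exist. The economy thus belongs to $\mathcal E_{n,\varepsilon}$.

**Step 8: The Pareto optima.** Let $\mathfrak m_a$ be the infimum of $E+\alpha^4R_a$ over admissible couplings. This expression does not involve $\theta$. It vanishes when $s=0$, $y=0$, and $W=0$ in every counter.

If $P_a(k)=0$, choose $x_j=y_{jl}=1/k_j$ and the couplings of Step 4. Then $E=0$ and $R_a<0$, so $\mathfrak m_a<0$.

Suppose that $P_a$ is not solvable. Let $\xi_j\in K$ be nearest to $x_j$, and define $\Delta$ as in Step 1. Since $\alpha\le1/20$, inequalities (B.4) and (B.7) give, for every $j$ and $l$,

$$E\ge\tfrac14\alpha^3\big[(x_j-\xi_j)^2+(y_{jl}-x_j)^2\big].$$

Hence $E\ge\alpha^3\Delta^2/8$. By (B.3) and the choice of $\alpha$,

$$E+\alpha^4R_a\ge E/2\ge0. \tag{B.11}$$

So $\mathfrak m_a=0$ in this case. In all cases, (B.10) gives $\min V=V_0+\min(\mathfrak m_0,\mathfrak m_1)$.

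*Part 2.* If only $P_0$ is solvable, then $V-V_0\ge(1-\theta)\mathfrak m_0$ with $\mathfrak m_0<0$. Every minimizer therefore has $\theta=0$, and $z$ is constant on the main block of the switch. By (4.1), all payoffs are constant on the starred cell of the switch. That cell has probability $\Theta/\ell\ge1-\varepsilon$.

*Part 3.* If only $P_1$ is solvable, every minimizer has $\theta=1$. By (B.9), $F_{X_3}^{-1}$ is strictly increasing on an interval of length $\Theta/\ell$. The atoms of $X_3$ thus have total probability at most $\varepsilon$.

*Part 1.* Take $v=0$, and take $Y'=-Y$ in every counter. Arrange the cells in each $S_r$ in order of nonincreasing price, with $t_1$ and $t_2$ piecewise affine in $t_3$. Call this coupling $\mu^0$, and let $\mathbf X^0$ be the allocation (4.1) with the minimizing $z$. It is explicit, and $V(\mu^0)=V_0$.

We check that all $n$ rescaled costs of $\mathbf X^0$ equal $V_0$. For $i=1,2$, the variables $\hat w_i(t_i)$ and $e^{-X_i^0}=pz^{-1/(n-1)}/\hat w_i(t_i)$ are countermonotonic. Across blocks, this follows from $nh\ge6\tau$. Within a block, either $\hat w_i$ is constant, or the block is a starred counter block and $pz^{-1/(n-1)}$ is constant. Hence

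$$c_i(X_i^0)=\int pz^{-1/(n-1)}d\mu^0\qquad\text{for all }i\ne3 .$$

Optimality of $z$ among its positive multiples shows that $c_3(X_3^0)=\int\omega_3z$ has the same value. This common value is $\mathcal L(\mu^0,z)=V_0$.

By Lemma 2.3 and (B.2), $\mathbf X^0$ is PO if and only if $V_0=\min V$. This holds exactly when neither polynomial is solvable. ∎

### B.4. Proofs of the Corollaries

We use two classical theorems. First, for every recursively enumerable set $\mathcal A\subseteq\mathbb N$, there is an integer polynomial $P$ such that $a\in\mathcal A$ if and only if $P(a,\cdot)$ is solvable (the Davis–Putnam–Robinson–Matiyasevich theorem; see Matiyasevich, 1993). Second, there are disjoint recursively enumerable sets $\mathcal A_0,\mathcal A_1$ such that no decidable set contains $\mathcal A_0$ and avoids $\mathcal A_1$ (see Rogers, 1967).

**Proof of Corollary 4.2.** For task 1, apply Theorem 4.1 with $P_0=P_1$. An algorithm for that task would decide solvability, which is impossible.

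For the other tasks, take polynomials that represent $\mathcal A_0$ and $\mathcal A_1$. Given $a\in\mathbb N$, apply Theorem 4.1 to $P_0(a,\cdot)$ and $P_1(a,\cdot)$, with a rational $\varepsilon'<\min(\varepsilon,1/2-r)$ in place of $\varepsilon$.

An algorithm for task 2 would output more than $1/2$ when $a\in\mathcal A_0$, and less than $1/2$ when $a\in\mathcal A_1$. Since it always halts, it would separate the two sets.

For task 3, consider $F_{X_3}^{-1}$ on the rank interval of the tail of the switch. It is constant if $a\in\mathcal A_0$. If $a\in\mathcal A_1$, it equals a constant plus $\gamma\ln(1+\lambda t/\Theta)$, by (B.9). The $L^2$ distance of this function from the constants is a computable positive number. An approximation within a third of that number would again separate the two sets. ∎

**Proof of Corollary 4.3.** Take $d=2$ and $P_0=P_1=1$. Then $\min V=V_0$. By (B.10) and (B.11), every minimizer has $E=0$. Hence, by (B.7), $x_2\in K$ and $W=\chi x_2$ in the second counter.

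Conversely, every $x_2\in K$ occurs at a minimizer. Take $\theta=0$, $x_1=0$, $y_{jl}=x_j$, and the couplings of Step 4, so that $E=R_0=R_1=0$.

Let $t_0$ be the normalized rank that separates the two parts of the second counter's main block. By (B.8), the jump of $F_{X_3}^{-1}$ at $t_0$ is $\ln(z_+/z_-)=2(n-1)\alpha x_2$. Take $b=2(n-1)\alpha$. ∎

**Proof of Corollary 5.1.** Choose a rational $\varepsilon\in(0,(1-\varphi)/2)$. For an economy in $\mathcal E_{n,\varepsilon}$, the functions $\mathrm{id}+(T_i-\mathrm{id})/(1-\varphi)$ are explicit and satisfy Assumption 2.1. Nudging them at level $\varphi$ gives the functions $T_i$. Corollary 4.2 now applies. ∎
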